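# The Migration Cost of Near-Optimal Virtual Service Embedding under Time-Varying Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing virtual machines (VMs) among services wastes resources in two ways: some VMs stay partly empty, and co-located jobs are all served at the strictest of their latency targets. Einziger, Scalosub, Chiasserini and Malandrino balance these losses with an algorithm that is asymptotically 2-competitive under non-decreasing load, and they leave migration open. We determine how much of the waste migration removes when requests arrive and depart without notice. Our benchmark, OPT, is the cheapest deployment of the currently active requests, with unrestricted delay splitting.

If all requests have the same load, or traffic can be divided into equal flows, then for every $h\ge1$ a deterministic algorithm with $O(h)$ amortized migrations per job costs $\mathrm{OPT}+O(h\,\mathrm{OPT}^{1/(h+1)})$ at all times. We then classify all single-layer systems that have finitely many load values, allow arbitrary latency targets, and permit some sharing. Consider additive excess $R$, with $\rho$ amortized migrations per job and at most $n$ active requests. If only equal loads fit on a VM together, the optimal trade-off is $\binom{R+\rho}{\rho}=n^{\Theta(1)}$, for $R$ and $\rho$ above a constant. If two different loads fit together, it is $R\rho=\Theta(n)$, for $1\le\rho\le n/36$. Constants depend on the system, and the classification places no limit on running time. Both lower bounds hold even for offline algorithms on inputs without departures.

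## I. Introduction

A network slicing orchestrator places the virtual network functions (VNFs) of each requested service on VMs, and sets the VM speeds so that the service meets its end-to-end latency target. Reusing a VM for several services saves its fixed cost, but the VM must then be fast enough for the most demanding of them. Einziger et al. [1] call this second expense the *price of dissimilarity*. Narrow latency classes lower it and leave many VMs partly empty. Wide classes have the opposite effect.

Their algorithm, REShare, adjusts the class width to the load. Its asymptotic competitive ratio of 2 is proved for requests that never leave, and against an optimum that must divide each delay budget by a prescribed rule. Departures are evaluated by simulation. The balance between migrating jobs and running fewer VMs is posed as future work.

When lifetimes are unknown, migration is essential. An adversary can submit many identical jobs and then withdraw all but one from each VM, so that the waste is linear in the number of jobs. The question is therefore how close to the optimum an orchestrator can stay, at every instant, with a given migration budget.

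Our contributions are as follows.

- We give an online algorithm, TreeShare, for equal request loads, and hence for traffic that is divisible into equal flows. It handles service chains, layered networks and unknown lifetimes. With $O(h)$ amortized migrations per job, its excess over the unrestricted optimum is always $O(h\,\mathrm{OPT}^{1/(h+1)})$. Constant migration thus gives asymptotic ratio 1, and logarithmic migration gives logarithmic excess.
- We prove that this trade-off is optimal up to constant factors in the excess and in the migration rate. A variant of TreeShare matches the same lower bound for larger migration budgets.
- We show that the restriction on loads is necessary. In any single-layer system where two different indivisible loads fit on one VM, $\rho$ migrations per job leave excess $\Omega(n/\rho)$ on some input of at most $n$ requests, for $1\le\rho\le n/36$. Periodic reoptimization is then optimal up to a constant factor.

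Sec. II presents the model and Sec. III states the results. Sec. IV analyzes TreeShare with a fixed tree, and Sec. V adapts the tree to the load. Sec. VI proves the lower bounds and the classification. Sec. VII reviews related work, and Sec. VIII concludes.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $\mathcal V$, $\Lambda$ | finite sets of VNFs and of request loads |
| $\mathcal V_r$, $\lambda_r$, $D_r$ | VNFs, load and latency target of request $r$ |
| $s=\theta_v\lambda_r$ | size of job $(r,v)$ |
| $\bar\mu$, $\mu_b$, $\sigma_b$ | maximum speed; speed and margin of VM $b$ |
| $d_\ell$ | forwarding latency to layer $\ell$ |
| $\kappa_f^\ell$, $\kappa_p^\ell$, $\kappa^\ell$ | fixed, proportional and full-speed cost |
| $B(\sigma)$, $p(\sigma)$ | capacity and per-job price at margin $\sigma$ |
| $R$, $\rho$ | excess and migration rate |
| $h$, $k$ | depth and fan-out of the tree |

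## II. System Model

We use the model of [1], with migration allowed and with no prescribed delay allocation.

**Services.** A request $r$ specifies a nonempty set $\mathcal V_r\subseteq\mathcal V$ of VNFs, a load $\lambda_r\in\Lambda$ and a real latency target $D_r$. For each $v\in\mathcal V_r$ it creates a *job* $(r,v)$ of *size* $\theta_v\lambda_r>0$, where $\theta_v$ is the complexity of $v$. A job runs on one VM at a time. Departure times are not announced.

**Network system.** There are finitely many layers, each with an unlimited supply of VMs. Latency and cost depend only on the layer, so we do not distinguish nodes within a layer. A VM $b$ lies in a layer $\ell(b)$, runs a single VNF, and has an adjustable speed $\mu_b\le\bar\mu$.

**Latency.** The *margin* $\sigma_b$ is $\mu_b$ minus the total size of the jobs on $b$, and it must be positive. Each VM is an M/M/1 queue with latency $1/\sigma_b$. Let $b(r,v)$ be the VM of job $(r,v)$. A deployment is *feasible* if every active request satisfies

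$$\max_{v\in\mathcal V_r}d_{\ell(b(r,v))}+\sum_{v\in\mathcal V_r}\frac1{\sigma_{b(r,v)}}\le D_r. \tag{1}$$

We assume that each request has a feasible deployment on its own.

**Cost.** A nonempty VM at layer $\ell$ costs $\kappa_f^\ell+\kappa_p^\ell\mu_b$, where $\kappa_f^\ell\ge0$ and $\kappa_p^\ell>0$. We put $\kappa^\ell=\kappa_f^\ell+\kappa_p^\ell\bar\mu$, and omit $\ell$ when the layer is fixed.

**Mixed and unmixed systems.** A *system* fixes $\mathcal V$, $\Lambda$, $\bar\mu$, the complexities and the layer parameters. It is *mixed* if $\theta_v(\lambda+\lambda')<\bar\mu$ for some $v$ and some distinct $\lambda,\lambda'\in\Lambda$. Otherwise it is *unmixed*, and the jobs on any VM have equal size.

The main unmixed case is $\Lambda=\{\lambda\}$. It also covers services of different volumes whose traffic consists of separately routable flows of load $\lambda$: each flow is treated as a request. A change in a service's demand is then a sequence of flow arrivals or departures.

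### A. Problem formulation

An *event* is the arrival or departure of a request. After event $t$, an algorithm must hold a feasible deployment, whose cost we denote by $\phi_t$. Let $\mathrm{OPT}_t$ be the least cost of any feasible deployment of the active requests. The *excess* is $\phi_t-\mathrm{OPT}_t$. The benchmark may change every placement, layer and delay split after every event.

A job *migrates* at an event if it is active before and after the event, on different VMs. An algorithm has *migration rate* $\rho$ if, on every input prefix, it performs at most $\rho$ migrations per job that has arrived. This is an amortized measure.

A pair $(R,\rho)$ is *achievable for $n$* if some online algorithm has migration rate $\rho$, and excess at most $R$ after every event, on all inputs with at most $n$ simultaneously active requests.

## III. Approach and Main Results

Let $s_{\min}<\bar\mu$ be the smallest job size, and put
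$$K=|\mathcal V|\,|\Lambda|\,\bigl(1+\log_2(\bar\mu/s_{\min})\bigr)\sum_\ell\kappa^\ell .$$

**Theorem 1.** *In every unmixed system and for every integer $h\ge1$, the deterministic online algorithm TreeShare$(h)$ has migration rate $O(h)$. After every event it satisfies*
$$\phi_t\le\mathrm{OPT}_t+O\!\left(hK\Bigl(1+\frac{\mathrm{OPT}_t}{K}\Bigr)^{1/(h+1)}\right).$$
*The hidden constants are absolute.*

**Theorem 2.** *Fix a single-layer system in which some two jobs fit on one VM. There is a constant $C$, depending on the system, such that the following holds for all $n\ge2$.*

*(a) Suppose the system is unmixed and $R,\rho\ge C$ are integers. Then $(R,\rho)$ is achievable for $n$ if $\binom{R+\rho}{\rho}\ge n^{C}$, and only if $\binom{R+\rho}{\rho}\ge n^{1/C}$.*

*(b) Suppose the system is mixed and $1\le\rho\le n/36$. Then $(R,\rho)$ is achievable for $n$ if $R\rho\ge Cn$, and only if $R\rho\ge n/C$.*

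*The sufficient conditions hold for any number of layers, with running time unrestricted. The necessary conditions hold even for randomized offline algorithms, on arrival-only inputs of single-VNF requests.*

In case (a), a constant rate $\rho\ge C$ gives excess $n^{\Theta(1/\rho)}$. The smallest achievable value of $\max\{R,\rho\}$ is $\Theta(\log n)$, and constant excess requires a polynomial migration rate. In case (b), no constant migration rate gives asymptotic ratio 1.

To see where the gain comes from, consider jobs that fill $N$ VMs. A flat partition into $k$ latency classes loses about $k$ VMs to poor packing and $N/k$ to dissimilarity. The sum is at best of order $\sqrt N$.

TreeShare uses several class widths at once. Each narrow class runs only full VMs and passes its leftover jobs to a wider class, which does the same. The difficulty is that a wider class fits fewer jobs on a VM, so opening or closing one VM disturbs every class above it. We control these disturbances with a counter whose total variation grows by at most a constant factor over the whole tree.

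## IV. The c-TreeShare$(h,k)$ Strategy

In this section the system is unmixed, and the integers $h\ge1$ and $k\ge2$ are fixed.

### A. Algorithm description

**Plans.** For a job of size $s$ at a given layer, and a margin $0<\sigma\le\bar\mu-s$, define the *capacity* and the *price*

$$B(\sigma)=\Bigl\lfloor\frac{\bar\mu-\sigma}{s}\Bigr\rfloor,\qquad p(\sigma)=\frac{\kappa_f+\kappa_p\sigma}{B(\sigma)}+\kappa_ps. \tag{2}$$

The price is the cost per job of a full VM with margin $\sigma$.

A *plan* for request $r$ gives each of its jobs a layer and a margin, such that these values satisfy (1). Let $P_r$ be the least total price of a plan. The minimum exists because, for each choice of layers, the feasible margins form a compact set and $p$ is lower semicontinuous. It can be found by enumerating a layer and a capacity for each job and solving a convex program for the margins. This enumeration is exponential in the chain length, but it does not depend on the other requests.

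When $r$ arrives, we fix a cheapest plan. Each job $j$ stays in its planned layer, and we write $\sigma_j$ for its planned margin. A VM always runs with the largest planned margin of its jobs.

**Pools.** A *pool* consists of the jobs that have the same VNF, size and layer, and whose capacity $B(\sigma_j)$ lies in $[A,2A)$ for a given power of two $A$. Pools are handled independently. A margin in the pool's range has *position*

$$x(\sigma)=\frac12\Bigl(\frac{\sigma}{\bar\mu}+\frac{2A-B(\sigma)}{A}\Bigr)\in(0,1), \tag{3}$$

which is strictly increasing in $\sigma$.

**The tree.** Take a complete $k$-ary tree of depth $h$. The root has interval $[0,1)$, and the children of a node $u$ divide its interval $I_u$ into $k$ equal half-open parts. Discard nodes whose intervals contain no possible position. Let $B_u$ be the least capacity of a margin with position in $I_u$. For a child $u'$ of $u$,

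$$A\le B_u\le B_{u'}<2A. \tag{4}$$

The *path* of a job consists of the nodes whose intervals contain its position. Each job is *stored* at one node of its path.

Node $u$ keeps its jobs on VMs of exactly $B_u$ jobs each, apart from at most one partial VM. An added job goes to the partial VM, which is opened if necessary. When a job leaves a full VM, a job from the partial VM replaces it. If there is no partial VM, the affected VM becomes the partial one.

**Counters.** For a non-root node $u$, let $\hat y_u$ be the number of jobs that have position in $I_u$ and are stored strictly above $u$. The algorithm keeps a target $y_u$ for this number, initially zero. Two operations adjust $\hat y_u$.

- Raise$(u)$ takes a job stored at $u$ and stores it at the parent of $u$.
- Lower$(u)$ takes a job with position in $I_u$ that is stored at a proper ancestor $a$, and stores it at $u$. If $a$ is not the parent of $u$, it then takes any job stored at the parent and stores it at $a$.

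These operations change $\hat y_u$ by $+1$ and $-1$, respectively. They leave every other $\hat y$ value unchanged.

```
Algorithm 1: c-TreeShare(h,k), arrival or departure of one job
1  store an arriving job at its leaf, or delete a departing job
2  δ ← +1 for an arrival, −1 for a departure
3  for each non-root node u on the job's path, bottom-up:
4      y_u ← y_u + δ
5      c_u ← +1 if y_u < 0;  −1 if y_u ≥ 2·B_u;  0 otherwise
6      y_u ← y_u + c_u·B_u
7      δ ← δ + c_u·(B_u − B_parent(u))
8  for the same nodes, bottom-up:  while ŷ_u < y_u do Raise(u)
9  for the same nodes, top-down:   while ŷ_u > y_u do Lower(u)
```

We call the value of $\delta$ used at $u$ in Line 4 the *drift* $\delta_u$, and we call a nonzero $c_u$ a *carry*. A carry changes $y_u$ by one VM's worth of jobs. The parent absorbs most of this change by opening or closing one of its own VMs, so Line 7 passes on only the difference in capacities.

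### B. Cost and migration analysis

**High-level description of the analysis.** We first show that the prices bound the optimum from below. We then prove that only the root has a partial VM, and that the counters change by $O(h)$ per event on average. Finally, we bound the dissimilarity at each depth.

The *waste* of a VM is its cost minus the prices of its jobs.

**Lemma 1.** *$\mathrm{OPT}_t\ge\sum_rP_r$, where the sum is over the active requests. Hence the excess is at most the total waste.*

*Proof.* Consider any feasible deployment. Since the system is unmixed, a VM with margin $\sigma$ holds $i\le B(\sigma)$ jobs of one size $s$. Its cost is $\kappa_f+\kappa_p\sigma+\kappa_pis\ge i\,p(\sigma)$. The layers and margins of the VMs serving $r$ form a plan for $r$. Summing over the VMs proves the claim. ∎

For a leaf $u$, let $z_u$ be the number of active jobs with position in $I_u$. For an internal node, let $z_u$ be the sum of $y_{u'}$ over its children. When $\hat y=y$, a non-root node stores $z_u-y_u$ jobs and the root stores $z_u$ jobs.

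**Lemma 2.** *After Lines 3–7, every non-root node satisfies $0\le y_u<2B_u$, and $f_u=(z_u-y_u)/B_u$ is a nonnegative integer.*

*Proof.* We use induction over the events and, within an event, upward along the path. The corrections in Line 7 telescope, so by (4),
$$|\delta_u|\le1+B_{\rm leaf}-B_u\le A\le B_u.$$
One carry therefore restores $0\le y_u<2B_u$. Afterwards, $y_u<B_u$ if $c_u=+1$, and $y_u\ge B_u$ if $c_u=-1$.

Let $u'$ be the child of $u$ on the path, with the convention $c_{u'}=0$ if $u$ is a leaf. By Line 7, $z_u$ changes by $\delta_u+c_{u'}B_u$, while $y_u$ changes by $\delta_u+c_uB_u$. Thus

$$f_u\text{ changes by }c_{u'}-c_u, \tag{5}$$

and it remains an integer.

Suppose that $f_u$ becomes negative. Then $y_u\ge z_u+B_u\ge B_u$, so $c_u\ne+1$. Since $f_u$ has decreased, (5) forces $c_{u'}=-1$. But then $z_u\ge y_{u'}\ge B_{u'}\ge B_u$, which gives $y_u\ge2B_u$, a contradiction. ∎

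**Lemma 3.** *Every operation in Lines 8–9 can be performed. Afterwards $\hat y=y$, the deployment is feasible, and only the root may have a partial VM.*

*Proof.* Define $\hat z_u$ like $z_u$, using $\hat y$ in place of $y$. A non-root node always stores $\hat z_u-\hat y_u$ jobs.

When Raise$(u)$ is called, every child has $\hat y_{u'}\ge y_{u'}$. Hence $\hat z_u\ge z_u\ge y_u>\hat y_u$, and $u$ stores a job. After Line 8, we have $\hat y\ge y$ everywhere.

When Lower$(u)$ is called, $\hat y_u>y_u\ge0$, so the first job exists. If a second job is needed, the parent $u^+$ is not the root, and it already satisfies $\hat y_{u^+}=y_{u^+}$. Since $\hat z_{u^+}>z_{u^+}\ge y_{u^+}$, the parent stores a job.

At the end $\hat y=y$, so each non-root node stores $f_uB_u$ jobs and has no partial VM. A VM at $u$ holds at most $B_u$ jobs, each with capacity at least $B_u$, so its speed is at most $\bar\mu$. Every job receives at least its planned margin, so (1) holds. ∎

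**Lemma 4.** *Starting from an empty pool, $m$ job arrivals and departures cause at most $5hm$ Raise and Lower operations, and at most $21hm$ migrations.*

*Proof.* For a non-root node $u$, let $m_u$ be the number of events whose path contains $u$. Let $\Delta_u$ be the sum of $|\delta_u|$ over these events, and let $J_u$ be the number of carries at $u$. We first show that

$$B_uJ_u\le\Delta_u. \tag{6}$$

By (5), the running sum of the carries at $u$ equals the sum of the running sums at its children, minus $f_u$. By induction from the leaves, it is never positive. The first carry at $u$ is therefore $-1$.

Consider $\Phi=|y_u-B_u+\frac12|$. Just before the first carry, $\Phi\le y_u$, and $y_u$ is at most the absolute drift accumulated so far. From then on, a drift increases $\Phi$ by at most its absolute value, and each carry decreases $\Phi$ by exactly $B_u$. Since $\Phi\ge0$, (6) follows.

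For an internal non-root node, Line 7 and (6) give
$$\Delta_u\le\sum_{u'}\bigl(\Delta_{u'}+J_{u'}(B_{u'}-B_u)\bigr)\le\sum_{u'}\Delta_{u'}\Bigl(1+\frac{B_{u'}-B_u}{B_{u'}}\Bigr)\le\sum_{u'}\Delta_{u'}\frac{B_{u'}}{B_u},$$
where $u'$ ranges over the children. Thus $B_u\Delta_u\le\sum_{u'}B_{u'}\Delta_{u'}$. At a leaf, $\Delta_u=m_u$. Induction gives $B_u\Delta_u\le2Am_u$, so $\Delta_u\le2m_u$ at every depth.

The total variation of $y_u$ is at most $\Delta_u+B_uJ_u\le4m_u$. Summed over all nodes, this is at most $4hm$. Line 1 changes at most $h$ of the values $\hat y_u$, each by one. Hence Lines 8–9 perform at most $5hm$ operations.

An operation relocates at most two jobs. Each relocation causes at most two migrations, namely the job itself and its replacement. A departure causes at most one further migration. The total is at most $20hm+m$. ∎

**Lemma 5.** *If a pool has $AN$ active jobs, its waste is at most $\kappa\,(1+8hk+2N/k^h)$.*

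*Proof.* Consider a full VM at $u$, with least and greatest planned margins $\sigma^-$ and $\sigma^+$. Since $p$ is nondecreasing, its waste is at most

$$\kappa_f+\kappa_p\sigma^+-B_u\frac{\kappa_f+\kappa_p\sigma^-}{B(\sigma^-)}\le\kappa\Bigl(\frac{\sigma^+-\sigma^-}{\bar\mu}+\frac{B(\sigma^-)-B_u}{A}\Bigr). \tag{7}$$

There is a margin $\sigma^*\ge\sigma^+$ with position in $I_u$ and $B(\sigma^*)=B_u$. By (3), the right side of (7) is at most $2\kappa\,(x(\sigma^*)-x(\sigma^-))\le2\kappa|I_u|$.

An internal node stores at most $z_u<4Ak$ jobs, so it has fewer than $4k$ full VMs. The intervals at each depth have total length at most one. Each of the $h$ internal depths therefore contributes at most $8k\kappa$. The leaves have at most $N$ VMs, each wasting at most $2\kappa/k^h$. The partial VM wastes at most $\kappa$. ∎

## V. Dynamically Adjusting $k$: TreeShare

### A. Algorithm description

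Lemma 5 suggests a fan-out of about $N^{1/(h+1)}$. TreeShare$(h)$ tracks this value by running each pool in epochs. An epoch that starts with $n_0$ jobs uses
$$k=\max\bigl\{2,\lceil(n_0/A)^{1/(h+1)}\rceil\bigr\}.$$
It builds a fresh tree by inserting these jobs with Algorithm 1, and then handles the next $\lfloor n_0/2\rfloor+1$ events of the pool. The next epoch starts as part of the last of these events. The first epoch has $n_0=0$.

### B. Cost and migration analysis

*Proof of Theorem 1.* An epoch with $e=\lfloor n_0/2\rfloor+1$ events ends with at most $n_0+e\le3e$ jobs. On every prefix, the number of reinsertions is therefore at most three times the number of job events. There are at most two events per job, so Lemma 4 gives migration rate $O(h)$.

After any event, the current tree has handled at most $n_0/2$ events since it was built. The number $AN$ of active jobs thus lies in $[n_0/2,\,3n_0/2]$. It follows that $k=O((1+N)^{1/(h+1)})$ and $N/k^h\le3k/2$. By Lemma 5, the pool wastes

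$$O\bigl(h\kappa(1+N)^{1/(h+1)}\bigr). \tag{8}$$

Since $B(\sigma)\ge(\bar\mu-\sigma)/(2s)$, we have $B(\sigma)p(\sigma)\ge\kappa/2$. Each job in the pool therefore has price at least $\kappa/(4A)$. By Lemma 1, the sum of $\kappa N$ over the pools is at most $4\,\mathrm{OPT}_t$.

Let $K'\le K$ be the sum of $\kappa$ over the pools. By Jensen's inequality, the total waste is $O\bigl(hK'(1+4\,\mathrm{OPT}_t/K')^{1/(h+1)}\bigr)$. This expression increases with $K'$, so Lemma 1 completes the proof. ∎

With a larger migration budget, the factor $k$ can be moved from the excess to the migration rate.

**Theorem 3.** *Fix an unmixed system and integers $h\ge1$ and $n\ge2$. There is a deterministic online algorithm with migration rate $O(hn^{1/h})$ and excess $O(h)$ on inputs with at most $n$ active requests. The constant in the excess depends on the system.*

*Proof.* Split every pool by the exact capacity $B$ of its jobs, and set $B_u=B$ at all nodes. The number of pools still depends only on the system. Run Algorithm 1 with $k=\lceil n^{1/h}\rceil$, but let each internal node keep its jobs sorted by position and cut into consecutive VMs. Lemmas 2 and 3, and the operation count in Lemma 4, are unaffected.

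Every $\hat y_u$ stays below $2B$, even during an event, so an internal node has at most $2k$ VMs. Adding or removing a job shifts at most one job across each boundary between them. The migration rate is therefore $O(hk)$.

By (7), a full VM now wastes at most $2\kappa\,(x(\sigma^+)-x(\sigma^-))$. Because of the sorting, all full VMs of an internal node together waste at most $2\kappa|I_u|$. A pool thus wastes at most $\kappa(1+2h+2n/k^h)\le\kappa(3+2h)$. ∎

## VI. Lower Bounds

The constructions use one layer and one VNF. A request with target $D$ then requires margin at least $1/(D-d)$, where $d$ is the forwarding latency. We specify each job by its required margin. The inputs are fixed in advance, and for randomized algorithms the bounds concern expectations.

### A. Equal loads

Define
$$H(R,\rho)=R\ln\Bigl(1+\frac\rho R\Bigr)+\rho\ln\Bigl(1+\frac R\rho\Bigr).$$
This function is nondecreasing in each argument and homogeneous of degree one.

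We begin with an abstract grouping problem. Let $A\ge2$ be an integer, and let $\varphi=(\sqrt5-1)/2$. For $j=1,\dots,n$, item $j$ arrives at time $j$. It has position $x_j=j\varphi\bmod1$ and a given weight $w_j\in[1/(2A),1/A]$. At each time $t$, the items present are assigned to labeled groups $b$ of total weight $w(b)\le1$. Let $x_b$ be the largest position in $b$, and define the *defect*
$$W_t=\sum_{b\ne\emptyset}\Bigl(1-w(b)+\sum_{j\in b}w_j(x_b-x_j)\Bigr).$$

**Lemma 6.** *Let $R,\rho\ge1$. If $\sum_tW_t\le Rn$ and items change groups at most $\rho n$ times, then $\ln(n/A)\le2500\,H(R,\rho)$.*

The idea is that full, narrow groups add weight to a short interval in whole units, whereas the arrivals add it in fractions. At each time scale, this mismatch must be paid for by defect or by migrations. We show that the payments add up over the scales.

*Proof.* Put $N=n/A$.

*Step 1: links.* Choose a uniformly random order of the items, independently of the assignments. The *anchor* of a group is its first item in this order. Each item $j$ has a *link* $e=(j,a)$ to the anchor $a$ of its group, with weight $w_e=w_j$ and length $l_e=|x_j-x_a|$. Let $E_t$ be the set of links at time $t$.

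In a group $b$, we have $|x_j-x_a|\le(x_b-x_j)+(x_b-x_a)$. Each $a\in b$ is the anchor with probability $1/|b|$, and $w(b)/|b|\le2w_a$. Hence

$$\mathbb E\sum_{e\in E_t}w_el_e\le3W_t. \tag{9}$$

Decompose the evolution into at most $(2\rho+1)n\le3\rho n$ steps, each adding one item to a group or removing one from it. Suppose the group has $i$ items, counting this one. The step creates or destroys the item's own link. With probability $1/i$ it also changes the anchor, which destroys $i-1$ links and creates $i-1$ links. The expected number of link changes in a step is thus at most three. If $\mathcal C$ is the multiset of all link changes, then

$$\mathbb E\sum_{e\in\mathcal C}w_e\le9\rho N. \tag{10}$$

*Step 2: one window.* For an integer $i\ge1$, let $a$ be the integer nearest to $i\varphi$. Then
$$1\le|a^2+ai-i^2|=|a-i\varphi|\,|a-i\varphi+i\sqrt5|\le3i\,|a-i\varphi|.$$
Consequently, any $m$ consecutive items are pairwise more than $1/(3m)$ apart.

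Fix $m\le n/2$ and $0\le t\le n-m$. Put $\gamma=\lfloor A/2\rfloor/(3m)$, so that $A/(9m)\le\gamma\le A/(6m)$. For $I=[x,x+\gamma)$, let $G(I)$ be the total weight of those items among $t+1,\dots,t+m$ that lie in $I$. There are at most $\lfloor A/2\rfloor$ such items. Therefore

$$0\le G(I)\le\frac12,\qquad\int_{\mathbb R}G(I)\,dx\ge\frac{\gamma m}{2A}\ge\frac1{18}. \tag{11}$$

Write $a(b)$ for the anchor of $b$. At any time $\tau$, the weight in $I$ minus the number of anchors in $I$ equals
$$\sum_{(j,a)\in E_\tau}w_j\bigl(\mathbf 1_I(x_j)-\mathbf 1_I(x_a)\bigr)-\sum_{b\ne\emptyset}(1-w(b))\,\mathbf 1_I(x_{a(b)}).$$
Between times $t$ and $t+m$, this quantity changes by $G(I)$ minus an integer. By (11), the change has absolute value at least $G(I)$. Links present at both times cancel, and for a link $e=(j,a)$ we have $\int|\mathbf 1_I(x_j)-\mathbf 1_I(x_a)|\,dx=2\min\{l_e,\gamma\}$. Integrating over $x$ gives

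$$\frac1{18}\le2\sum_{e\in E_t\triangle E_{t+m}}w_e\min\{l_e,\gamma\}+\gamma\,(W_t+W_{t+m}). \tag{12}$$

*Step 3: one scale.* Put $q=R/\rho$. In (12), charge a link with $l_e>q\gamma$ to its presence at an endpoint of the window. Charge any other link to one of its changes within the window.

Average over the at least $n/2$ choices of $t$. Each time is an endpoint of at most two windows, and each change lies in at most $m$ windows. Using $4m\gamma/n\le1/N$, we obtain

$$\frac1{18}\le\frac8n\sum_\tau\sum_{\substack{e\in E_\tau\\ l_e>q\gamma}}w_e\min\{l_e,\gamma\}+\frac1N\sum_{\substack{e\in\mathcal C\\ l_e\le q\gamma}}w_e\min\Bigl\{\frac{l_e}\gamma,1\Bigr\}+\frac{4\gamma}n\sum_\tau W_\tau. \tag{13}$$

If $m\ge24AR$, the last term is at most $4\gamma R\le1/36$.

*Step 4: all scales.* Let $m$ range over the powers of two in $[24AR,\,n/2]$. Their number $S$ is at least $\log_2(N/(96R))$. The corresponding values of $\gamma$ form a geometric progression with ratio two.

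For $u>0$,
$$\ln(1+u)-\ln(1+u/2)\ge\frac{u}{2(1+u)}\ge\frac{\min\{u,1\}}4.$$
By telescoping, every progression with ratio two satisfies $\sum_{u\le a}\min\{u,1\}\le4\ln(1+a)$. Applying this with $u=\gamma/l$ and with $u=l/\gamma$ gives, for $l>0$,
$$\sum_{\gamma<l/q}\min\{l,\gamma\}\le4l\ln\Bigl(1+\frac1q\Bigr),\qquad\sum_{\gamma\ge l/q}\min\Bigl\{\frac l\gamma,1\Bigr\}\le4\ln(1+q).$$
Links of length zero contribute nothing to (13).

Sum (13) over the scales, take expectations, and apply (9) and (10):
$$\frac S{36}\le96R\ln\Bigl(1+\frac1q\Bigr)+36\rho\ln(1+q)\le96\,H(R,\rho).$$
Since $\rho\ge1$, we have $H(R,\rho)\ge\ln(1+R)$, and so $\ln(96R)\le8H(R,\rho)$. Therefore
$$\ln N\le\ln(96R)+S\ln2\le2500\,H(R,\rho).$$

Inequality (13) holds for every realization, and the later estimates are linear. The proof therefore also applies when the hypotheses hold in expectation. ∎

**Theorem 4.** *Consider a single-layer system with a job size $s<\bar\mu/2$. Put $g=\min\{\bar\mu/2,\ \bar\mu-2s\}$ and $A=B(g)$. For every $n$, there is a sequence of $n$ arrivals of size $s$ with the following property. If an algorithm has average excess at most $X$ over these events and performs at most $\rho n$ migrations, where $\rho\ge1$, then*
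$$H\!\left(\frac{2(X+3\kappa)}{\kappa_pg},\ \rho\right)\ge\frac{\ln(n/A)}{2500}.$$

*Proof.* Let job $j$ require margin $\sigma_j=g(1+x_j)/2$, and set $w_j=1/B(\sigma_j)$. We have $A\ge2$ and
$$A\le B(\sigma_j)\le\frac{3(\bar\mu-g)}{2s}<\frac32(A+1).$$
Hence $B(\sigma_j)\le2A$, as Lemma 6 requires.

A VM $b$ whose largest required margin is $\sigma^+$ holds at most $B(\sigma^+)$ jobs, so $w(b)\le1$. Its cost exceeds $\sum_{j\in b}p(\sigma_j)$ by at least
$$(\kappa_f+\kappa_p\sigma^+)(1-w(b))+\kappa_p\sum_{j\in b}w_j(\sigma^+-\sigma_j).$$
It follows that $\phi_t\ge\sum_{j\le t}p(\sigma_j)+(\kappa_pg/2)\,W_t$.

To bound the optimum, sort the jobs by decreasing margin. Repeatedly put the next $B(\sigma)$ jobs on one VM, where $\sigma$ is the largest remaining margin. A full VM wastes at most $2A$ times the difference between its first and last prices. These differences sum to at most $\kappa/A$, and the last VM wastes at most $\kappa$. Thus $\mathrm{OPT}_t\le\sum_{j\le t}p(\sigma_j)+3\kappa$.

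The average defect is therefore at most $2(X+3\kappa)/(\kappa_pg)$. This quantity exceeds one, so Lemma 6 applies. ∎

For $s\le\bar\mu/4$ we have $g=\bar\mu/2$, and $n/A$ is within a factor two of the number of VMs' worth of jobs. Dividing traffic into smaller flows therefore does not weaken the bound. The input occupies at most two pools, so the upper bound (8) is also independent of $s$ on this input.

### B. Different loads

**Theorem 5.** *For every mixed single-layer system there is $c>0$ with the following property. If $1\le\rho\le n/36$, there is a sequence of at most $n$ arrivals on which every algorithm with migration rate $\rho$ has excess at least $cn/\rho$ at some time.*

*Proof.* Choose a VNF with job sizes $s_1>s_2$ and $s_1+s_2<\bar\mu$. Call these jobs *heavy* and *light*, and put $Q=\lfloor\bar\mu/s_2\rfloor$. Fix $0<\eta<\min\{s_2,\,s_1-s_2\}$ small enough that
$$\sigma_0:=\bar\mu-s_1-s_2-\eta\ge2Q\eta.$$
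All required margins will lie in $[\sigma_0,\sigma_0+\eta]$. Any heavy job then fits with any light job. The total size on a VM is at most $s_1+s_2+\eta$, so a heavy job shares its VM with at most one other job, which must be light. We call two such co-located jobs a *pair*.

*The input.* Let $T=\lfloor8\rho\rfloor+1\le9\rho$ and $m=\lfloor n/(4T)\rfloor\ge n/(72\rho)$. A job of *index* $i\in\{0,\dots,2T+1\}$ requires margin $\sigma_0+\eta i/(2T+1)$.

First release $m$ heavy jobs at each index $1,3,\dots,2T-1$, and $m$ light jobs at each index $2,4,\dots,2T$. Then run $T$ phases.

- An odd phase releases $m$ heavy jobs at index $2T+1$ and $m$ light jobs at index $0$.
- An even phase releases $m$ light jobs at index $2T+1$ and $m$ heavy jobs at index $0$.

There are $4mT\le n$ jobs in total. A *checkpoint* follows the initial release and each phase. At a checkpoint, heavy and light jobs are equally numerous.

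For $1\le i\le2T+1$, *cut* $i$ separates the indices below $i$ from the rest. It is *balanced* if each side contains equally many heavy and light jobs. The odd cuts are balanced at the first checkpoint and after even phases. The even cuts are balanced after odd phases.

*One checkpoint.* Suppose the excess is $\kappa_p\eta\,\xi$. Let $e$ VMs contain only light jobs, $f\le Qe$ of them in total. Exactly $f$ heavy jobs are then alone. Pair these heavy and light jobs arbitrarily, and set all speeds to their minimum. This gives a feasible deployment $M$ that consists entirely of pairs and retains all the original pairs.

The cost due to job sizes is unchanged. Closing the $e$ VMs saves at least $e\kappa_p\sigma_0\ge2\kappa_p\eta f$, while raising margins costs at most $\kappa_p\eta f$. Hence $f\le\xi$, and $M$ has excess at most $\kappa_p\eta\,\xi$.

Since $\max\{i,i'\}=(i+i'+|i-i'|)/2$, a deployment consisting of pairs at minimum speeds costs a constant plus
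$$\frac{\kappa_p\eta}{2(2T+1)}\sum_iY_i,$$
where $Y_i$ is the number of pairs crossing cut $i$. Each $Y_i$ is at least the absolute difference between the numbers of heavy and light jobs on one side of the cut. Pairing the jobs in sorted order attains equality at every cut. Comparing $M$ with this pairing shows that at most $2(2T+1)\xi\le6T\xi$ pairs of $M$ cross a balanced cut.

*Consecutive checkpoints.* Let the values at two consecutive checkpoints be $\xi$ and $\xi'$. At the first, at least $mT-\xi$ of the initial heavy jobs are in pairs. No light job has the same index as an initial heavy job, so each of these pairs crosses a cut. That cut is balanced at one of the two checkpoints. At most $6T(\xi+\xi')$ of the pairs can therefore still be together at the second checkpoint.

Each separated pair requires a migration. The phase thus has at least $mT-\xi-6T(\xi+\xi')$ migrations.

If $\mathbb E\,\xi\le m/26$ at every checkpoint, the expected number of migrations is at least $mT^2/2>\rho\cdot4mT$, a contradiction. Some checkpoint therefore has expected excess greater than $\kappa_p\eta m/26\ge\kappa_p\eta\,n/(1872\rho)$. ∎

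### C. Proof of the classification

*Proof of Theorem 2(a).* Let $a=\min\{R,\rho\}$, $a'=\max\{R,\rho\}$ and $\Psi=a\ln(1+a'/a)$. The standard binomial estimates and the definition of $H$ give

$$\Psi\le\ln\binom{R+\rho}{\rho}\le\Psi+a\le3\Psi,\qquad H(R,\rho)\le\Psi+a\le3\Psi. \tag{14}$$

We have $\mathrm{OPT}_t=O(n)$. By Theorems 1 and 3, there is a system constant $C_0$ such that both
$$(C_0hn^{1/h},\ C_0h)\quad\text{and}\quad(C_0h,\ C_0hn^{1/h})$$
are achievable for every integer $h\ge1$.

Take $C\ge12C_0$, and suppose the binomial coefficient is at least $n^C$. Then $\Psi\ge4C_0\ln n$. Set $h=\lfloor a/(2C_0)\rfloor\ge a/(4C_0)$. We get $n^{1/h}\le1+a'/a$. Hence $C_0h\le a$ and $C_0hn^{1/h}\le(a+a')/2\le a'$, so one of the two algorithms achieves $(R,\rho)$.

Conversely, two jobs that fit together in an unmixed system have a common size $s<\bar\mu/2$, so Theorem 4 applies with $X=R$. The first argument of $H$ there is $O(R)$. Monotonicity and homogeneity give $\ln(n/A)\le C_1H(R,\rho)$ for a system constant $C_1$. Since $A$ is also a system constant and $\binom{R+\rho}{\rho}\ge2$, (14) yields $\ln n=O\bigl(\ln\binom{R+\rho}{\rho}\bigr)$. ∎

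*Proof of Theorem 2(b).* Necessity is Theorem 5. For sufficiency we use periodic reoptimization, a standard technique (see [6]).

Move to an optimal deployment after every $\lceil2|\mathcal V|n/\rho\rceil$ events. Each such step migrates at most $|\mathcal V|n$ jobs. There are at most two events per arrived job, so the migration rate is at most $\rho$.

Between these steps, give each new request its own VMs, and delete departing jobs. Let $\kappa^*=|\mathcal V|\max_\ell\kappa^\ell$. An arrival raises the algorithm's cost by at most $\kappa^*$ and does not lower the optimum. A departure does not raise the algorithm's cost and lowers the optimum by at most $\kappa^*$. The excess is therefore at most $2|\mathcal V|\kappa^*n/\rho$. ∎

## VII. Related Work

The model and the two sources of waste come from [1]. REShare accepts arbitrary indivisible loads and never migrates, so its assumptions differ from those of Theorem 1. Once margins are fixed, the capacity constraint is that of bin packing with fragile objects, studied offline in [2] and online in [3].

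For ordinary bin packing with known lifetimes and no migration, Azar and Vainstein [4] and Buchbinder et al. [5] bound the cost integrated over time. Fully dynamic bin packing [6], [7], [8] allows migration and gives guarantees at every instant, but has no dissimilarity cost. With a fixed finite set of item sizes, integer programming sensitivity [9] allows an optimal ordinary packing to be maintained with a constant number of moves per event. Our lower bounds use only one or two sizes, so they are caused by the variety of latency targets.

When a VM holds two equal jobs, its waste is proportional to the length of an edge in a matching on the line. Matuschke, Schmidt-Kraepelin and Verschae [10] study two-stage matching with recourse. Bhore, Filtser and Tóth [11] maintain matchings online, in part through hierarchical decompositions. For recourse $\rho$, they prove a lower bound of $\Omega(\log n/(\rho\log\rho))$ on the matching weight relative to the diameter. Lemma 6 with $A=2$ and weights $1/2$ gives a polynomial bound on this quantity for constant $\rho$, and the lemma holds uniformly over all group sizes. De Berg, Schmidt-Kraepelin and Stef [12] maintain a 2-approximate matching on the line with $O(\sqrt n)$ changes per update, and show that $o(\log n)$ changes allow no bounded ratio. These works concern pairs, whereas VM capacities are arbitrary and depend on the jobs placed together.

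**Table II. Guarantees for shared M/M/1 service embedding**

| Result | Loads | Departures | Migration rate | Guarantee |
|---|---|---|---|---|
| REShare [1] | arbitrary | no | $0$ | asymptotic ratio 2, prescribed delay split |
| Theorem 1 | unmixed | yes | $O(h)$ | excess $O(h\,\mathrm{OPT}^{1/(h+1)})$ |
| Theorem 3 | unmixed | yes | $O(hn^{1/h})$ | excess $O(h)$ |
| Theorem 2(b), one layer | mixed | yes | $1\le\rho\le n/36$ | optimal excess $\Theta(n/\rho)$ |

Several ideas used here have earlier sources. Trade-offs of the same binomial shape occur in the dynamization schemes of Bentley and Saxe [13], and in the depth–weight trade-off for spanning trees of Dinitz, Elkin and Solomon [14]. Summing a lower bound over time scales follows the approach of Pătraşcu and Demaine [15]. Our anchors are an application of min-wise hashing [16]. The slack in our counters is the device behind redundant number representations [17].

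## VIII. Conclusions and Future Work

For single-layer systems with finitely many loads and arbitrary latency targets, we determined the trade-off between amortized migration and excess cost up to constant factors in each, over the ranges of Theorem 2. If only equal loads share VMs, logarithmic migration keeps the cost within a logarithmic additive term of the optimum. If two different loads can share a VM, the excess falls only in inverse proportion to the migration rate. Dividing traffic into equal flows moves a system from the second regime to the first. The algorithms also apply to layered networks and service chains.

Three questions remain open. The first is whether our migration bounds can hold for each event, rather than on average. The second is the exact exponent of the excess at a given constant migration rate. The third is the classification of individual multi-layer systems, where another layer may offer a cheaper way to serve the inputs of Sec. VI.
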